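# False edges in two-dimensional X-ray CT: points, streaks and the fourth moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical microlocal analysis, due to Abhishek, Katsevich and Webber, tests for an edge at one point of a CT image reconstructed from noisy data with step size $\epsilon$. We ask what the false edges look like when this test is run, with the Bonferroni threshold, on a pixel grid of step proportional to $\epsilon$. We scan a fixed region away from the true edges of a piecewise smooth object, whose pieces are convex with curved boundaries. The errors are independent, have known positive variances, and after standardization are distributed as one variable $\xi$ with three moments. We prove that, as $\epsilon\to0$, the probability of a false edge tends to its nominal value if and only if $\mathbb P(|\xi|>s)=o(s^{-4}\ln^2s)$. The false edges are then isolated Poisson points. If the tail is asymptotic to a positive multiple of $s^{-4}\ln^2 s$, they are joined by an independent Poisson process of straight streaks. We find the brightness at which a streak appears and the growth exponent of its number of pixels, and we show that the estimated edge direction is normal to the streak at almost all of these pixels. If $s^4\mathbb P(|\xi|>s)/\ln^2s\to\infty$, the false edges fill the region. Finally, a three-point median rule applied to the data restores the Poisson law under bounded third moments, even for non-identically distributed errors.

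## 1 Introduction

In this paper, we determine the shape of the edges that noise creates in a tomographic image at its native resolution.

Abhishek, Katsevich and Webber [2] showed that the noise in a filtered backprojection image converges to a Gaussian random field in $O(\epsilon)$-neighborhoods of a generic point. They need only three moments of the measurement errors. On this basis they introduced Statistical Microlocal Analysis (SMA) in [1]. A vector $F(x)$, the first moment of the image over a small disk centered at $x$, estimates the size and direction of a jump at $x$, and a $\chi^2$ test decides whether the jump is there. The pairs $(x,F(x))$ serve as a statistical wavefront set. In [1] the disk is also moved across a whole image, and guarantees for such a scan are left open.

Classical microlocal analysis describes the singularities that a reconstruction adds, as well as those it recovers. For limited angle data and for metal artifacts, the added singularities are conormal to straight lines [8, 13]. We ask the corresponding question for SMA: which sets can the noise add to the statistical wavefront set? The local Gaussian limit does not decide this. A single bad measurement is too rare to affect any given point, but it is backprojected along a whole line.

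*We show that noise adds isolated points and, from a sharp tail threshold on, straight streaks that carry their conormal direction. This threshold lies inside the range of noise allowed in [1].*

To be more specific, we test each of the $n\asymp\epsilon^{-2}$ pixels of an edge-free region $D$ at level $\lambda/n$. We assume that the true edges are convex curves of nonzero curvature and that the noise variance is known and positive. Let the standardized errors be independent copies of a variable $\xi$ with three moments, and put

$$\tau(s)=\frac{s^4\,\mathbb P(|\xi|>s)}{\ln^2 s}.\tag{1.1}$$

Theorems 4.1 and 4.3 give the following limits for the set of false edges.

| Tail as $s\to\infty$ | Limit of the false edges |
|---|---|
| $\tau(s)\to0$ | Poisson points, $\lambda$ on average |
| $\tau(s)\to\tau_\infty\in(0,\infty)$ | the same points and independent Poisson streaks |
| $\tau(s)\to\infty$ | all of $D$ |

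Moreover, $\tau(s)\to0$ is necessary and sufficient for the probability of a false edge to tend to its nominal value $1-e^{-\lambda}$. For example, take Student noise with $\nu$ degrees of freedom. The pointwise theory of [1] applies for every $\nu>3$. The scan is valid for $\nu\ge4$, while for $3<\nu<4$ it finds edges in every part of $D$. Theorem 5.1 removes this failure by a simple correction of the data, which leaves the pointwise test asymptotically unchanged.

The closest results on scanning in tomography are those of Bissantz, Holzmann and Proksch [3] and of Proksch, Werner and Munk [14]. The first paper smooths at a scale much larger than $\epsilon$. The second obtains a Gaussian approximation and a Gumbel limit for a multiscale scan, assuming exponential moments and windows that exceed the sampling step by a power of a logarithm. We use a single scale, but it is the native one, and the condition on the noise is exact.

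General high-dimensional Gaussian approximation does not reach this condition. For $N$ independent vectors with $\nu$ moments, it holds up to dimension about $N^{\nu/2-1}$ and can fail beyond [11, 17]. With $\epsilon^{-1}$ views and $\epsilon^{-2}$ pixels, this asks for six moments. Four suffice here because the pixels spoiled by one measurement all lie along one line. In fact, for Student noise with $4\le\nu<6$, the expected number of false edges diverges although the scan is valid (Remark 1).

Several ideas used below are borrowed. It is well known in CT that bad rays cause streaks and that nonlinear filtering of the data reduces them; see, e.g., [9]. Describing heavy-tailed extremes through the point process of the largest errors follows [5]. Truncation combined with Zaitsev's inequality is a standard route to extreme value limits; see, e.g., [4]. The constant $2-\sqrt2$ in Section 4 corresponds to the detection boundary of the maximum test when $\sqrt n$ out of $n$ Gaussian means are nonzero [7]. Our transition is analogous to the fourth moment transition for the largest eigenvalue of a Wigner matrix [6, 12]. To our knowledge, the limit sets and the sharp condition are new.

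Section 2 fixes the model and states the deterministic estimates. Section 3 treats the bounded part of the noise, which produces the points. Section 4 treats the outliers and contains the main theorems. Section 5 analyzes the median correction. The deterministic estimates are proved in the appendix. All results are asymptotic, and we give no rates of convergence.

## 2 Setting of the problem

The sampling is that of [1]:

$$\alpha_k=k\Delta\alpha\in[-\pi,\pi),\qquad p_j=\bar p+j\epsilon\in[-P,P],\qquad \Delta\alpha=\kappa\epsilon .$$

Let $\vec\alpha=(\cos\alpha,\sin\alpha)$. A pair $i=(k,j)$ is called a *ray*. We write $\alpha_i=\alpha_k$, $p_i=p_j$ and

$$t_i(x)=(\vec\alpha_i\cdot x-p_i)/\epsilon,\qquad \ell_i=\{x:t_i(x)=0\}.$$

With $R$ the Radon transform, the data are

$$g_i=Rf(\alpha_i,p_i)+\vartheta\sqrt{\Delta\alpha}\,\sigma_i\xi_i,\qquad \sigma_i=\sigma(\alpha_i,p_i).\tag{2.1}$$

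The following four assumptions are in force throughout.

**Assumption 2.1** (The object). We have $f=f_0+\sum_{l=1}^Kf_l\chi_{\Omega_l}$, where all $f_l\in C^\infty(\mathbb R^2)$, and each $\Omega_l$ is convex with a $C^\infty$ boundary of nonvanishing curvature. The sets $\operatorname{supp}f_0$ and $\overline{\Omega_l}$ lie in $\{|x|<P\}$. We put $\mathcal S=\bigcup_l\partial\Omega_l$.

**Assumption 2.2** (The noise).

1. The $\xi_i$ are independent, with $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2=1$ and $\mathbb E|\xi_i|^3$ bounded uniformly in $i$ and $\epsilon$.
2. The function $\sigma\in C^1([-\pi,\pi]\times[-P,P])$ is known and positive.
3. The noise level $\vartheta=\vartheta(\epsilon)$ is known, and $\vartheta\ge\epsilon^{1/4}$.

**Assumption 2.3** (The kernel). The interpolation kernel $\varphi$ has compact support, $\varphi^{(4)}\in L^\infty$, and $\sum_j j^r\varphi(t-j)=t^r$ for $r=0,1$.

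**Assumption 2.4** (The region). The set $D\subset\{|x|<P\}$ is the closure of a nonempty open set with smooth boundary, and $D\cap\mathcal S=\varnothing$.

The basic case in [1] is $\vartheta=1$. We allow $\vartheta\to0$ because the scanning threshold grows, so that a jump of fixed size stands out only when $\vartheta$ is small. None of our limits depends on $\vartheta$.

We write $L=\ln(1/\epsilon)$ and $\langle t\rangle=1+|t|$. The letter $c$ denotes positive constants, independent of $\epsilon$, that may change at each occurrence. An event holds *with high probability* (w.h.p.) if its probability tends to one as $\epsilon\to0$.

Let $\mathcal H$ be the Hilbert transform, and fix $\rho>0$. The reconstruction and the edge statistic of [1] are

$$f^{\rm rec}(x)=-\frac{\kappa}{4\pi}\sum_i\mathcal H\varphi'(t_i(x))\,g_i,\qquad F(x)=\int_{|y|\le\rho}y\,f^{\rm rec}(x+\epsilon y)\,dy .$$

Put $V(s)=\frac23(\rho^2-s^2)_+^{3/2}$. The integral of $y$ over the chord $\{\vec\alpha\cdot y=s,\ |y|\le\rho\}$ equals $-V'(s)\vec\alpha$. An integration by parts therefore gives

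$$F(x)=\sum_i h(t_i(x))\,g_i\,\vec\alpha_i,\qquad h=-\frac\kappa{4\pi}\mathcal H(V*\varphi)''.\tag{2.2}$$

Let $H=\mathbb EF$. The cross-covariance of $F(x)/\vartheta$ and $F(y)/\vartheta$ is

$$\Gamma(x,y)=\Delta\alpha\sum_i\sigma_i^2\,h(t_i(x))\,h(t_i(y))\,\vec\alpha_i\vec\alpha_i^{\,T}.$$

With $(h\star h)(s)=\int h(t)h(t+s)\,dt$, define

$$\hat C(x,z)=\int_{-\pi}^{\pi}\sigma^2(\alpha,\vec\alpha\cdot x)\,(h\star h)(\vec\alpha\cdot z)\,\vec\alpha\vec\alpha^{\,T}d\alpha,\qquad \hat C(x)=\hat C(x,0).$$

The matrix $\hat C(x)$ is the limiting covariance used in [1]. It is continuous and positive definite on $D$. A scan requires estimates that are uniform in $x$, and these are supplied by the next statement.

**Proposition 2.5.** *Uniformly in $x,y\in D$, with $z=(y-x)/\epsilon$, the following hold.*

1. *$h$ is continuous, $|h(t)|\le c\langle t\rangle^{-3}$, and $t^3h(t)$ has a nonzero limit as $t\to\infty$.*
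2. *$|H(x)|\le cL\epsilon^{1/2}$.*
3. *$\|\Gamma(x,y)\|\le c/(1+|z|)$.*
4. *For $z$ in a bounded set and $x\ne0$, $\ \Gamma(x,y)=\hat C(x,z)+O\big((\epsilon/|x|)^{1/3}\big)$.*

## 3 Isolated false edges

### 3.1 Primer on scanning and Gaussian approximation

Fix $b>0$. The *pixels* are the points of $D\cap b\epsilon\mathbb Z^2$, and their number is $n\sim|D|/(b\epsilon)^2$. Set

$$X(x)=\vartheta^{-1}\hat C(x)^{-1/2}F(x).$$

Fix $\lambda>0$. The test of [1, Theorem 4.1] at level $\lambda/n$ reports an edge at $x$ if

$$|X(x)|>u_\epsilon:=\sqrt{2\ln(n/\lambda)}=(2+o(1))\sqrt L .$$

Let $\mathcal E_\epsilon$ be the set of pixels at which this happens. All of them are *false edges*. If the tests were exact and independent, $\mathbb P(\mathcal E_\epsilon\neq\varnothing)$ would tend to $1-e^{-\lambda}$. We call this the nominal value.

Convergence of compact subsets of $D$ is understood in the Hausdorff metric, with $\varnothing$ as an isolated point. Let $\Pi$ be a Poisson process on $D$ with intensity $\lambda\,dx/|D|$. By Kallenberg's criterion [15, Proposition 3.22], point processes converge in law to $\Pi$ if, for every finite union of rectangles, the mean number of points and the probability of no points converge to those of $\Pi$. Since $D$ is compact, they then converge as random sets as well.

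We also use the following special case of Zaitsev's theorem. Here $A^\delta$ is the $\delta$-neighborhood of $A$.

**Theorem 3.1** ([16, Theorem 1.1]). *Let $S$ be a sum of independent centered random vectors in $\mathbb R^d$, each of norm at most $B$. Let $G$ be centered Gaussian with the same covariance as $S$. For every Borel set $A$ and every $\delta>0$,*

$$\mathbb P(S\in A)\le\mathbb P(G\in A^\delta)+c_d\exp\big(-\delta/(c_dB)\big),$$

*and the same holds with $S$ and $G$ interchanged.*

### 3.2 Separating the outliers

By (2.1) and (2.2),

$$X=\vartheta^{-1}\hat C^{-1/2}H+\sum_iA_i\xi_i,\qquad A_i(x)=\sqrt{\Delta\alpha}\,\sigma_i\,h(t_i(x))\,\hat C(x)^{-1/2}\vec\alpha_i .$$

The first term is $O(L\epsilon^{1/4})$. Also,

$$|A_i(x)|\le c\sqrt\epsilon\,\langle t_i(x)\rangle^{-3},\qquad \sum_i\langle t_i(x)\rangle^{-3}\le c/\epsilon .\tag{3.1}$$

Fix $\gamma\in(1/3,1/2)$ and put $T=\epsilon^{-\gamma}$. The *outliers* are the rays in $\mathcal O=\{i:|\xi_i|>T\}$. For $i\notin\mathcal O$, let $\zeta_i=\xi_i$. For $i\in\mathcal O$, let $\zeta_i$ be a fresh sample from the law of $\xi_i$ conditioned on $|\xi_i|\le T$. Whatever the value of $\xi_i1_{i\in\mathcal O}$, the variable $\zeta_i$ has this conditional law. Hence the $\zeta_i$ are independent of each other, and of the outliers and their values. The third moment bound gives

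$$\mathbb P(i\in\mathcal O)\le cT^{-3},\qquad \mathbb E|\xi_i|1_{i\in\mathcal O}+|\mathbb E\zeta_i|\le cT^{-2},\qquad |\operatorname{Var}\zeta_i-1|\le cT^{-1}.\tag{3.2}$$

Define

$$Y=\sum_iA_i(\zeta_i-\mathbb E\zeta_i),\qquad W=\sum_{i\in\mathcal O}A_i\xi_i,\qquad \beta(x)=\sum_{i\in\mathcal O}\langle t_i(x)\rangle^{-3}.$$

Then

$$X-Y-W=\vartheta^{-1}\hat C^{-1/2}H+\sum_iA_i\,\mathbb E\zeta_i-\sum_{i\in\mathcal O}A_i\zeta_i
=O\big(L\epsilon^{1/4}+\epsilon^{2\gamma-1/2}+\epsilon^{1/2-\gamma}\beta\big).$$

By independence, (3.1) and (3.2), we have $\mathbb Ee^{\beta(x)}\le\exp(c\epsilon^{3\gamma-1})\le c$. Thus $\mathbb P(\beta(x)>3L)\le c\epsilon^3$. Summing over the pixels, we arrive at the following lemma.

**Lemma 3.2.** *W.h.p., $\beta\le3L$ at all pixels. On this event, for small $\epsilon$, we have $|X-Y-W|\le L^{-2}$ at all pixels.*

### 3.3 Exceedances of the bounded part

Call a pixel *central* if $|x|<L^6\epsilon$. There are $O(L^{12})$ such pixels. Call two pixels *separated* if $|x-y|\ge L^2\epsilon$. For an arc $J\subset S^1$, possibly the whole circle, let

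$$K(u,J)=\{v\in\mathbb R^2:|v|>u,\ v/|v|\in J\}.$$

**Lemma 3.3.**

1. *Fix $r$. Uniformly over noncentral, pairwise separated pixels $x_1,\dots,x_r$, levels $1\le u_l\le3\sqrt L$, and arcs $J_l$ with lengths bounded below,*

$$\mathbb P\big(Y(x_l)\in K(u_l,J_l),\ 1\le l\le r\big)=(1+o(1))\prod_{l=1}^r\frac{|J_l|}{2\pi}e^{-u_l^2/2}.\tag{3.3}$$

2. *Fix $0\le d\le2$ and $u>\sqrt{2d}$. On any deterministic set of at most $\epsilon^{-d+o(1)}$ pixels, $\max|Y|\le u\sqrt L$ w.h.p.*
3. *W.h.p., no pixel satisfies $\big||Y(x)|-u_\epsilon\big|\le1/L$.*

*Proof.* By Proposition 2.5(3,4) and (3.2), the covariance of $(Y(x_l))_{l\le r}$ lies between $(1-\eta)I$ and $(1+\eta)I$, where $\eta=O(L^{-2})$. Up to factors $1+O(\eta)$, the corresponding Gaussian density lies between those of $\mathcal N(0,(1-\eta)I)$ and $\mathcal N(0,(1+\eta)I)$. Since $\eta u_l^2\to0$, formula (3.3) holds for the Gaussian vector.

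The summands of $Y$ are $O(\epsilon^{1/2-\gamma})$. So the error in Theorem 3.1 with $\delta=L^{-2}$ is smaller than any power of $\epsilon$. Moving the levels and the ends of the arcs by $O(L^{-2})$ changes the product in (3.3) by a factor $1+o(1)$. This proves (1).

At a central pixel the covariance is still bounded, so Theorem 3.1 gives $\mathbb P(|Y|>u\sqrt L)\le\epsilon^{c}$ for each fixed $u>0$. Hence the central pixels can be ignored in (2) and (3). For the other pixels, use (3.3) with $r=1$ and a union bound. In (3), each of them contributes $o(1/n)$, because $u_\epsilon/L\to0$. ∎

**Proposition 3.4.** *The point process $\Pi_\epsilon$ of pixels with $|Y(x)|>u_\epsilon$ converges in law to $\Pi$.*

*Proof.* By Lemma 3.3(2) we may discard the central pixels.

We first show that there is $r_0<1$ such that $\|\operatorname{Cov}(Y(x),Y(y))\|\le r_0$ for all distinct noncentral pixels and all small $\epsilon$. Put $z=(y-x)/\epsilon$. For large $|z|$ this follows from Proposition 2.5(3). For the finitely many remaining $z\in b\mathbb Z^2\setminus\{0\}$, the covariance is

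$$\hat C(x)^{-1/2}\hat C(x,z)\hat C(x)^{-1/2}+o(1).$$

This symmetric matrix has norm less than one, since $|(h\star h)(s)|<\|h\|_2^2$ for $s\ne0$. Compactness of $D$ makes the bound uniform.

Let $U$ be the intersection of $D$ with a finite union of rectangles. The $r$-th factorial moment of $|\Pi_\epsilon\cap U|$ is the sum, over ordered $r$-tuples of distinct pixels in $U$, of the probability that all of them lie in $\Pi_\epsilon$. By (3.3), the pairwise separated tuples contribute $(\lambda|U|/|D|)^r+o(1)$.

In any other tuple, join two pixels if they are not separated. The resulting graph has $s<r$ components, and there are at most $cn^sL^{4r}$ tuples with a given $s$. Keep two pixels from one component and one pixel from each of the others. Fix $r_1\in(r_0,1)$ and $\delta>0$. For small $\epsilon$, the covariance of $Y$ at these $s+1$ pixels is at most

$$M=\operatorname{diag}\big((1+r_1)I_4,\ (1+\delta)I_{2s-2}\big).$$

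If $G$ is the corresponding Gaussian vector, then $|M^{-1/2}G|^2$ is stochastically dominated by $\chi^2_{2s+2}$. By Theorem 3.1, the probability that all $s+1$ pixels lie in $\Pi_\epsilon$ is therefore at most

$$n^{-2/(1+r_1)-(s-1)/(1+\delta)+o(1)}.$$

For small $\delta$ the exponent is less than $-s$, so these tuples contribute $o(1)$.

All factorial moments thus converge to those of a Poisson variable with mean $\lambda|U|/|D|$. Kallenberg's criterion completes the proof. ∎

## 4 Streaks

In this section the $\xi_i$ are copies of a variable $\xi$ whose law does not depend on $\epsilon$. We take $\gamma=0.49$ and use the function $\tau$ of (1.1).

### 4.1 The shape of the false edges

Attach to the ray $i$ the mark $q_i=(\alpha_i,p_i,a_i)$, where $a_i=|\xi_i|\sqrt{\epsilon/L}$. For $q=(\alpha,p,a)$, let $\ell_q=\{x:\vec\alpha\cdot x=p\}$. The *brightness* of $q$ at $x\in D$ is

$$m_q(x)=a\,w(\alpha,p,x),\qquad w(\alpha,p,x)=\sqrt\kappa\,\|h\|_\infty\,\sigma(\alpha,p)\,\big|\hat C(x)^{-1/2}\vec\alpha\big| .$$

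It is normalized so that

$$|A_i(x)\xi_i|=\sqrt L\;m_{q_i}(x)\,\frac{|h(t_i(x))|}{\|h\|_\infty}.\tag{4.1}$$

About $1/\epsilon$ pixels lie along a line, and on them $|Y|$ reaches about $\sqrt{2L}$. So an outlier should need only the brightness

$$m_*=2-\sqrt2$$

to push some of them over the threshold. Accordingly, the *streak* of $q$ is defined as

$$\Sigma_q=\{x\in\ell_q\cap D:\ m_q(x)\ge m_*\}.$$

**Theorem 4.1** (Points and streaks). *Suppose Assumptions 2.1–2.4 hold, the $\xi_i$ are copies of $\xi$, and $\tau(s)\to\tau_\infty\in[0,\infty)$. Let $\mathcal M$ be a Poisson process on $[-\pi,\pi]\times[-P,P]\times(0,\infty)$, independent of $\Pi$, with intensity*

$$(\tau_\infty/\kappa)\,a^{-5}\,d\alpha\,dp\,da .$$

*Then, in law,*

$$\mathcal E_\epsilon\longrightarrow\Pi\cup\Sigma,\qquad \Sigma=\bigcup_{q\in\mathcal M}\Sigma_q .$$

*If $\tau_\infty=0$, then $\mathcal E_\epsilon\to\Pi$ also as a point process.*

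The number of nonempty streaks is Poisson with mean

$$\Lambda=\frac{\tau_\infty}{4\kappa m_*^4}\iint\ \max_{x\in D,\ \vec\alpha\cdot x=p}w^4(\alpha,p,x)\,d\alpha\,dp,$$

where a maximum over the empty set is zero. Hence $\mathbb P(\mathcal E_\epsilon\ne\varnothing)\to1-e^{-\lambda-\Lambda}$. If $\sigma$ is constant and $D$ is convex, the streaks are the full chords of an isotropic Poisson line process, and

$$\Lambda=\frac{\tau_\infty\,\kappa\,\operatorname{length}(\partial D)}{2\pi^2(2-\sqrt2)^4}\,\frac{\|h\|_\infty^4}{\|h\|_2^4}.$$

*Proof.* **Step 1: the configuration of the outliers.** For fixed $a>0$, we have $\mathbb P(a_i>a)=(\tau_\infty+o(1))\epsilon^2/(4a^4)$. The rays are independent and have density $1/(\kappa\epsilon^2)$ in the $(\alpha,p)$-plane. By the Poisson limit theorem, $\mathcal M_\epsilon=\{q_i:i\in\mathcal O\}$ converges in law to $\mathcal M$, in the vague topology with $a\in(0,\infty]$.

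Say that the ray $i$ is *near* $x$ if $|t_i(x)|\le\epsilon^{-0.05}$. We claim that w.h.p.

$$|\mathcal O|\le\epsilon^{-0.05},\qquad \max_{i\in\mathcal O} a_i\le L,\qquad\text{at most two outliers are near any pixel.}\tag{4.2}$$

The first assertion follows from $\mathbb P(i\in\mathcal O)\le cL^2\epsilon^{1.96}$, and the second from $\mathbb P(a_i>L)\le c\epsilon^2L^{-4}$. At most $c\epsilon^{-1.05}$ rays are near a given pixel, so the third fails with probability at most $cn(L^2\epsilon^{0.91})^3\to0$.

Under (4.2) we have $\beta\le3$, so the bound of Lemma 3.2 holds. Furthermore,

$$\sum_{i\in\mathcal O\text{ not near }x}|A_i(x)\xi_i|\le cL^{3/2}\epsilon^{0.1}\le L^{-2}.\tag{4.3}$$

Almost surely, $\mathcal M$ has the following properties.

- The lines $\ell_q$ have irrational slopes, and no two are parallel.
- Each $\ell_q$ is transversal to $\partial D$, by Sard's theorem.
- The number $m_*$ is not the value of a local maximum of $m_q$ on $\ell_q\cap D$. Indeed, $w(\alpha,p,\cdot)$ has only countably many local maximum values there, and the intensity has no atoms in $a$.

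Fix a sequence $\epsilon\to0$. By Skorokhod's theorem, we may assume that almost surely $\mathcal M_\epsilon\to\mathcal M$ and (4.2) holds for all small $\epsilon$. From now on we condition on $\mathcal M$ and on the outliers with their values. This does not change the law of $Y$. Constants may depend on $\mathcal M$ and on the auxiliary parameters fixed below.

**Step 2: the points.** Let $\mathcal T$ be the set of pixels that have an outlier near them. Then $|\mathcal T|\le c\epsilon^{-1.1}$. Since $\sqrt{2.2}<1.5$, Lemma 3.3(2) gives, w.h.p.,

$$|Y|\le1.5\sqrt L\quad\text{on }\mathcal T.\tag{4.4}$$

Outside $\mathcal T$ we have $|X-Y|\le2L^{-2}$ by (4.3). Hence, by Lemma 3.3(3), $\mathcal E_\epsilon\setminus\mathcal T=\Pi_\epsilon$ w.h.p. It remains to show that $\mathcal E_\epsilon\cap\mathcal T\to\Sigma$ in probability.

**Step 3: the remaining false edges are close to $\Sigma$.** Fix $\delta\in(0,1/20)$ such that no point of $\mathcal M$ has $a\max w=\delta$. Let $q^1,\dots,q^r$ be the points of $\mathcal M$ with $a\max w>\delta$, and let $i_1,\dots,i_r$ be the outliers whose marks converge to them. For small $\epsilon$, every other outlier has brightness at most $\delta$. Write

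$$m_l=m_{q^l},\qquad W_l=A_{i_l}\xi_{i_l},\qquad \mathcal T_l=\{\text{pixels }x:\ |t_{i_l}(x)|\le L\}.$$

Outside the tube $\mathcal T_l$ we have $|W_l|\le cL^{-5/2}$. By (4.1)–(4.3), every pixel therefore satisfies

$$\Big|X(x)-Y(x)-\sum_{l:\,x\in\mathcal T_l}W_l(x)\Big|\le3\delta\sqrt L,\qquad |W_l(x)|\le(m_l(x)+o(1))\sqrt L,\tag{4.5}$$

and the sum has at most two terms.

Each tube has $O(L/\epsilon)$ pixels. Since the lines are not parallel, only $O(L^2)$ pixels lie in two tubes. By Lemma 3.3(2), w.h.p. $|Y|\le(\sqrt2+\delta)\sqrt L$ on the tubes, and $|Y|\le\delta\sqrt L$ on their intersections.

Let $x\in\mathcal E_\epsilon\cap\mathcal T$. By (4.4) and (4.5), $x$ lies in a tube.

- If it lies only in $\mathcal T_l$, then $m_l(x)\ge m_*-5\delta$.
- If it lies in $\mathcal T_l$ and $\mathcal T_{l'}$, then $m_l(x)+m_{l'}(x)\ge2-5\delta$. One of the two terms is then at least $7/8>m_*$.

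By compactness, w.h.p. all such $x$ are within distance $o(1)$ of

$$\Sigma(\delta)=\bigcup_{q\in\mathcal M}\{x\in\ell_q\cap D:\ m_q(x)\ge m_*-5\delta\},$$

and there are none if $\Sigma(\delta)=\varnothing$. The sets $\Sigma(\delta)$ are compact and decrease to $\Sigma$ as $\delta\downarrow0$. Thus w.h.p. $\mathcal E_\epsilon\cap\mathcal T$ lies in any given neighborhood of $\Sigma$, and it is empty if $\Sigma$ is.

**Step 4: every part of $\Sigma$ carries false edges.** Put

$$d(m)=1-\tfrac12(2-m)_+^2,\tag{4.6}$$

so that $d(m)>0$ exactly when $m>m_*$. Let $x_0\in\ell_{q^l}\cap D$, let $m_*<m<\min(m_l(x_0),2)$, and let $U$ be a neighborhood of $x_0$. We claim that w.h.p.

$$|\mathcal E_\epsilon\cap\mathcal T_l\cap U|\ge L^{-3}\epsilon^{-d(m)}.\tag{4.7}$$

Take $\delta$ so small that $m_l(x_0)>m+6\delta$. Move $x_0$ slightly along the line and shrink $U$. We may then assume that $U$ is a closed disk in the interior of $D$, centered at $x_0$, which misses the origin and the other $r-1$ lines, and on which $m_l>m+6\delta$.

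We first select pixels close to the crest of the outlier. Choose $t_*$ with $|h(t_*)|=\|h\|_\infty$. On the line $t_{i_l}=t_*$, mark at least $c/(\epsilon L^2)$ points, spaced $2L^2\epsilon$ apart, in the disk concentric with $U$ of half the radius.

Let $\vec\alpha$ be the normal of $\ell_{q^l}$, and let $\eta>0$. The slope is irrational, so there is a finite set $Z\subset b\mathbb Z^2$ such that $\vec\alpha\cdot Z$ is $\eta/2$-dense in $[-b,b]$. For small $\epsilon$, the set $\vec\alpha_{i_l}\cdot Z$ is $\eta$-dense there. Move each marked point to the nearest pixel, and add an element of $\epsilon Z$ to achieve $|t_{i_l}-t_*|\le\eta$. For small $\eta$, this yields at least $c/(\epsilon L^2)$ noncentral, pairwise separated pixels in $\mathcal T_l\cap U$ at which

$$|W_l|\ge(m+5\delta)\sqrt L .$$

For such a pixel $x$, let $J_x$ be the arc centered at the direction of $W_l(x)$ with $\cos(|J_x|/2)=1-\delta/2$. Consider the event

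$$Y(x)\in K\big((2-m)\sqrt L,\ J_x\big).$$

On it, the component of $Y(x)$ along $W_l(x)$ is at least $(2-m-\delta)\sqrt L$. Then (4.5) gives $|X(x)|\ge(2+\delta)\sqrt L$, so $x\in\mathcal E_\epsilon$.

By (3.3) with $r=1$, the number of these events that occur has mean at least $cL^{-2}\epsilon^{-d(m)}\to\infty$. By (3.3) with $r=2$, its variance is negligible compared with the square of its mean. Chebyshev's inequality proves (4.7).

Since $m_*$ is not a local maximum value, the points with $m_q>m_*$ are dense in $\Sigma_q$. Applying (4.7) at a finite net of such points, and using Step 3, we get $\mathcal E_\epsilon\cap\mathcal T\to\Sigma$ in probability.

By Step 2 and Proposition 3.4, the conditional law of $\mathcal E_\epsilon$ converges to that of $\Pi\cup\Sigma$ with $\Sigma$ fixed. Averaging over the conditioning proves the theorem, including the independence. If $\tau_\infty=0$, then $\Sigma=\varnothing$, so $\mathcal E_\epsilon=\Pi_\epsilon$ w.h.p. ∎

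### 4.2 Density and direction along a streak

The Hausdorff limit does not record how many pixels a streak contains, nor the directions that SMA assigns to them. We now describe both. Let $\bar m_q$ be the maximum of $m_q$ on $\ell_q\cap D$. Let $\mathcal E_{\epsilon,i}$ be the set of false edges within distance $L\epsilon$ of $\ell_i$.

**Theorem 4.2** (Streaks are conormal). *Assume the hypotheses of Theorem 4.1 and fix $\eta>0$. W.h.p., every ray $i$ with $\bar m_{q_i}>2-\sqrt2$ has the following properties.*

1. *With $d$ as in (4.6), $\ \epsilon^{-d(\bar m_{q_i})+\eta}\le|\mathcal E_{\epsilon,i}|\le\epsilon^{-d(\bar m_{q_i})-\eta}$.*
2. *At all but a fraction $\eta$ of the pixels of $\mathcal E_{\epsilon,i}$, the vector $F(x)$ makes an angle less than $\eta$ with the normal line $\mathbb R\vec\alpha_i$.*

*Proof.* We keep the conditioning and notation of the preceding proof. By transversality, $\bar m_{q_{i_l}}\to\bar m_{q^l}$, and this limit differs from $m_*$. So for small $\epsilon$ the rays in question are the $i_l$ with $\bar m:=\bar m_{q^l}>m_*$. Fix one of them. The lower bound in (1) follows from (4.7) with $m$ close to $\min(\bar m,2)$.

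For a unit vector $e$ and $0\le\omega\le\pi/2$, define

$$u(\omega)=\min\big\{|v-se|:\ |v|\ge2,\ |s|\le\bar m,\ \angle(v,\mathbb Re)\ge\omega\big\}.$$

This number does not depend on $e$, and $u(0)=(2-\bar m)_+$. Every minimizer for $\omega=0$ has $v\in\mathbb Re$. Hence $u(\omega)>u(0)$ for $\omega>0$.

The vector $W_l(x)$ lies on the line spanned by $\hat C(x)^{-1/2}\vec\alpha_{i_l}$. Let $N(\omega)$ be the number of pixels in $\mathcal E_\epsilon\cap\mathcal T_l$ at which $X(x)$ makes an angle of at least $\omega$ with this line. If such a pixel lies in no other tube, then (4.5) forces $|Y(x)|\ge(u(\omega)-4\delta)\sqrt L$. We count the central pixels and the intersections of tubes separately, and obtain from (3.3)

$$\mathbb EN(\omega)\le cL^{12}+cL\,\epsilon^{-1+(u(\omega)-4\delta)_+^2/2}.$$

Here $\delta$ is arbitrarily small. Markov's inequality with $\omega=0$ gives the upper bound in (1). For $\omega>0$ it gives, w.h.p., $N(\omega)\le\epsilon^{-d'}$ with some $d'<d(\bar m)$. Thus $N(\omega)/N(0)\to0$ in probability.

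Finally, $F=\vartheta\hat C^{1/2}X$, and the matrices $\hat C(x)$ have bounded condition number. Taking $\omega$ small proves (2). ∎

A streak therefore appears as a sparse dotted line at brightness $2-\sqrt2$, and its exponent reaches $1$ at brightness $2$. Even a faint streak imitates a true edge, in that almost all its estimated directions are normal to the line on which it lies.

### 4.3 The error rate of the scan

We now drop the assumption that $\tau(s)$ has a limit, and make two observations.

First, the points $\Pi_\epsilon$ are always present. By (3.1) and (3.2), $\mathbb E|W(x)|\le c\epsilon^{0.48}$. Since $W$ and $Y$ are independent, the expected number of noncentral pixels of $\Pi_\epsilon$ with $|W|>L^{-2}$ is $O(L^2\epsilon^{0.48})$. Together with Lemmas 3.2 and 3.3, this gives

$$\Pi_\epsilon\subset\mathcal E_\epsilon\quad\text{w.h.p.}\tag{4.8}$$

Second, a sufficiently large error is not cancelled by the others. Let $U\subset D$ be a disk, and let $I$ be the set of rays that meet the concentric disk of half the radius. Then $|I|\ge c\epsilon^{-2}$. By Proposition 2.5(1), $|h|$ is bounded below on some interval of length $2b+1$. So there is $c_0>0$ such that each $i\in I$ has a pixel $x_i\in U$ with $|A_i(x_i)|\ge c_0\sqrt\epsilon$.

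Call the ray $i$ *large* if $|\xi_i|>s_\epsilon:=(4/c_0)\sqrt{L/\epsilon}$. Let $N$ be the number of large rays in $I$. Then

$$\mu_\epsilon:=\mathbb EN\ge c\,\tau(s_\epsilon),\qquad \mathbb P(N=0)\le e^{-\mu_\epsilon}.$$

Let $N'$ count the large rays $i\in I$ with $|X(x_i)-A_i(x_i)\xi_i|>\sqrt L$. This difference is independent of $\xi_i$ and has a bounded second moment. Hence $\mathbb EN'\le c\mu_\epsilon/L$. If $N>N'$, then $|X(x_i)|>3\sqrt L$ for some $i$, and $U$ contains a false edge.

Along a sequence on which $\mu_\epsilon$ is bounded, $N'=0$ w.h.p. Along a sequence on which $\mu_\epsilon\to\infty$, we have $N/\mu_\epsilon\to1$ and $N'/\mu_\epsilon\to0$ in probability. Passing to subsequences, we conclude that

$$\mathbb P(N\ge1,\ \mathcal E_\epsilon\cap U=\varnothing)\to0 .$$

Large rays are outliers, so $N$ is independent of $\Pi_\epsilon$. With (4.8) and Proposition 3.4, it follows that

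$$\mathbb P(\mathcal E_\epsilon\cap U=\varnothing)\le e^{-c\tau(s_\epsilon)}+o(1),\qquad \mathbb P(\mathcal E_\epsilon=\varnothing)\le e^{-\lambda-c\tau(s_\epsilon)}+o(1).\tag{4.9}$$

**Theorem 4.3** (The sharp condition). *Suppose Assumptions 2.1–2.4 hold and the $\xi_i$ are copies of $\xi$. Fix $\lambda>0$.*

1. *We always have $\liminf_{\epsilon\to0}\mathbb P(\mathcal E_\epsilon\ne\varnothing)\ge1-e^{-\lambda}$.*
2. *We have $\mathbb P(\mathcal E_\epsilon\ne\varnothing)\to1-e^{-\lambda}$ if and only if $\mathbb P(|\xi|>s)=o(s^{-4}\ln^2s)$.*
3. *If $\tau(s)\to\infty$, then $\mathcal E_\epsilon\to D$ in probability.*

*Proof.* Part (1) follows from (4.9). So does the necessity in (2), because $s_\epsilon$ takes all large values as $\epsilon\to0$. The sufficiency is Theorem 4.1 with $\tau_\infty=0$. For (3), apply the first inequality in (4.9) to finitely many small disks in $D$ whose centers form a fine net of $D$. ∎

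**Remark 1.** No union bound over the pixels could prove part (2). Given a pixel $x$, each view has a ray with $|A_i(x)|\ge c_0\sqrt\epsilon$. Choose one such ray per view. If it is large and the rest of $X(x)$ has norm at most $\sqrt L$, then $x\in\mathcal E_\epsilon$. Since $\epsilon^{-1}\mathbb P(|\xi|>s_\epsilon)\to0$, the second Bonferroni inequality gives $\mathbb P(x\in\mathcal E_\epsilon)\ge c\epsilon^{-1}\mathbb P(|\xi|>s_\epsilon)$. For Student noise with $\nu$ degrees of freedom, therefore,

$$\mathbb E|\mathcal E_\epsilon|\ge c\,\epsilon^{\nu/2-3}L^{-\nu/2}.$$

For $4\le\nu<6$ this tends to infinity, while $|\mathcal E_\epsilon|$ converges in law to a Poisson variable with mean $\lambda$.

## 5 Removing the streaks

We return to Assumption 2.2 in full generality, so the laws of the $\xi_i$ may depend on $i$ and $\epsilon$. For $i=(k,j)$, let $\bar g_i$ be the median of $g_{k,j-1}$, $g_{k,j}$ and $g_{k,j+1}$. Data with $|p|>P$ are set to zero. Define

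$$\tilde g_i=\begin{cases}g_i,&|g_i-\bar g_i|\le\vartheta\epsilon^{1/10},\\ \bar g_i,&\text{otherwise.}\end{cases}$$

Let $\tilde F$, $\tilde X$ and $\tilde{\mathcal E}_\epsilon$ be computed from $\tilde g$, with the same $\hat C$ and the same threshold as before.

**Theorem 5.1** (A valid scan under three moments). *Under Assumptions 2.1–2.4, the point process $\tilde{\mathcal E}_\epsilon$ converges in law to $\Pi$. In particular,*

$$\mathbb P(\tilde{\mathcal E}_\epsilon\ne\varnothing)\to1-e^{-\lambda}.$$

*Moreover, at every fixed point $x_0$, including the points of $\mathcal S$, we have $(\tilde F(x_0)-F(x_0))/\vartheta\to0$ in probability.*

*Proof.* Use Section 3 with $\gamma=3/8$. By (3.2), the probability that some three consecutive rays of a view include two outliers is at most $c\epsilon^{-2}\epsilon^{9/4}\to0$. We work on the complementary event.

The function $Rf$ is Hölder continuous of order $1/2$ in $p$; see (6.2). Hence every datum in the triple centered at $i$ that is not an outlier differs from $Rf(\alpha_i,p_i)$ by at most

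$$c\epsilon^{1/2}+c\vartheta\epsilon^{1/2}T\le c\vartheta\epsilon^{1/8}.$$

There are at least two such data, and the median of three numbers lies between any two of them. Therefore $|\bar g_i-Rf(\alpha_i,p_i)|\le c\vartheta\epsilon^{1/8}$ for all $i$.

For small $\epsilon$, it follows that $\tilde g_i=g_i$ for $i\notin\mathcal O$, and that $|\tilde g_i-Rf(\alpha_i,p_i)|\le2\vartheta\epsilon^{1/10}$ for $i\in\mathcal O$. So passing from $X$ to $\tilde X$ replaces $W$ by a term of norm at most $c\epsilon^{1/10}\beta$. By Lemma 3.2, w.h.p. $|\tilde X-Y|\le2L^{-2}$ at all pixels. By Lemma 3.3(3), $\tilde{\mathcal E}_\epsilon=\Pi_\epsilon$ w.h.p., and Proposition 3.4 applies.

For the last assertion, note that on the same event $|\tilde g_i-g_i|\le c\vartheta\sqrt\epsilon\,|\xi_i|1_{i\in\mathcal O}$. Thus

$$|\tilde F(x_0)-F(x_0)|/\vartheta\le c\sqrt\epsilon\sum_{i\in\mathcal O}\langle t_i(x_0)\rangle^{-3}|\xi_i|.$$

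By (3.2), the right side has mean $O(\epsilon^{-1/2}T^{-2})=O(\epsilon^{1/4})$. ∎

## 6 Appendix

We prove Proposition 2.5, starting with a counting estimate. Suppose $u\in C^2[-\pi,\pi]$ satisfies $|u|+|u'|\ge c$ and $|u'|+|u''|\le c$. Then $[-\pi,\pi]$ splits into a bounded number of intervals, on each of which $|u|\ge c$ or $|u'|\ge c$. In the second case the values $u(\alpha_k)$ are $c\epsilon$-separated. Hence, for $B\ge1$,

$$\sum_k\langle Bu(\alpha_k)\rangle^{-3/2}\le c\Big(1+\frac1{B\epsilon}\Big).\tag{6.1}$$

*Proof of (1).* Let hats on scalar functions denote Fourier transforms. Then $\hat h(v)$ is a constant multiple of $v|v|\hat V(v)\hat\varphi(v)$. We have $\hat\varphi(v)=O(\langle v\rangle^{-4})$. Also $\hat V(v)=O(\langle v\rangle^{-5/2})$, since it is a multiple of $J_2(\rho v)/v^2$, where $J_2$ is the Bessel function. So $\hat h(v)=O(\langle v\rangle^{-9/2})$, and $h$ is continuous.

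The function $\psi=V*\varphi$ has compact support, and $\int\psi=\int V>0$. Outside this support, two integrations by parts show that $h(t)$ is a nonzero constant multiple of $\int\psi(s)(t-s)^{-3}ds$. ∎

*Proof of (2).* This is a rough but uniform bound for view aliasing, whose precise local form was found by Katsevich [10].

Assumption 2.3 gives $\hat\varphi(2\pi l)=\hat\varphi'(2\pi l)=0$ for all integers $l\ne0$. So $\hat h$ and $\hat h'$ vanish on all of $2\pi\mathbb Z$. The periodizations of $h(t)$ and $th(t)$ are continuous and have zero Fourier coefficients. Thus, for every $t$,

$$\sum_{j\in\mathbb Z}h(t-j)=\sum_{j\in\mathbb Z}(t-j)h(t-j)=0 .$$

The tangent lines to $\mathcal S$ have the form $\vec\alpha\cdot x=s(\alpha)$, for finitely many smooth functions $s$. By the Morse lemma, $Rf$ is the sum of a smooth function and of smooth multiples of $(\pm(p-s(\alpha)))_+^{1/2}$. Let $r$ be the minimum of $1$ and of the distances from $p$ to the values $s(\alpha)$. Then

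$$|Rf(\alpha,p')-Rf(\alpha,p)|\le c|p'-p|^{1/2},\qquad |\partial_pRf|\le cr^{-1/2},\qquad |\partial^2_pRf|\le cr^{-3/2}.\tag{6.2}$$

Fix $k$, put $p=\vec\alpha_k\cdot x$, and let $r_k$ be the corresponding value of $r$. Consider

$$Q_k=\sum_{j\in\mathbb Z}h\big((p-p_j)/\epsilon\big)\,Rf(\alpha_k,p_j),$$

so that $H(x)=\sum_kQ_k\vec\alpha_k$. Subtracting the constant $Rf(\alpha_k,p)$ gives $|Q_k|\le c\epsilon^{1/2}$.

If $r_k\ge\epsilon$, subtract the first order Taylor polynomial at $p$ instead. The remainder is at most $cr_k^{-3/2}|p_j-p|^2$ when $|p_j-p|\le r_k/2$, and at most $cr_k^{-1/2}|p_j-p|$ otherwise. By (1), this gives $|Q_k|\le cL\epsilon^2r_k^{-3/2}$. In all cases,

$$|Q_k|\le cL\epsilon^{1/2}\langle r_k/\epsilon\rangle^{-3/2}.$$

Let $u(\alpha)=\vec\alpha\cdot x-s(\alpha)$, and let $y(\alpha)\in\mathcal S$ be the point of tangency. Then $u=\vec\alpha\cdot(x-y)$ and $u'=\vec\alpha^\perp\cdot(x-y)$. Hence $u^2+u'^2\ge\operatorname{dist}(D,\mathcal S)^2$. Now (6.1) with $B=1/\epsilon$ yields $\sum_k|Q_k|\le cL\epsilon^{1/2}$. ∎

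*Proof of (3).* Since $\sum_j\langle t-j\rangle^{-3}\langle t+s-j\rangle^{-3}\le c\langle s\rangle^{-3}$, we have

$$\|\Gamma(x,y)\|\le c\epsilon\sum_k\langle\vec\alpha_k\cdot z\rangle^{-3}.$$

This is always bounded. For $|z|\ge1$, apply (6.1) with $u=\vec\alpha\cdot z/|z|$ and $B=|z|$, and use $|z|\le c/\epsilon$. ∎

*Proof of (4).* We use the Fourier expansion of [2]. The resulting exponential sums are estimated by van der Corput's inequality, which requires no Diophantine condition on $x$. Put $\eta=(\epsilon/|x|)^{1/3}$, so that $\eta\ge c\epsilon^{1/3}$. By (3), we may assume $\eta\le1/2$.

In $\Gamma$, replace $\sigma^2(\alpha_k,p_j)$ by $\sigma^2(\alpha_k,\vec\alpha_k\cdot x)$, and extend the sum to all $j\in\mathbb Z$. By (1), the error is $O(\epsilon)$. The periodic function $t\mapsto\sum_jh(t-j)h(t+s-j)$ has Fourier coefficients

$$\Psi_l(s)=\frac1{2\pi}\int\hat h(v)\,\hat h(2\pi l-v)\,e^{\mathrm ivs}\,dv .$$

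They satisfy $|\Psi_l|+|\Psi_l'|\le c\langle l\rangle^{-7/2}$, and $\Psi_0=h\star h$. Let $\theta$ be the polar angle of $x$. Then

$$\Gamma(x,y)=\sum_{l\in\mathbb Z}\Delta\alpha\sum_kG_l(\alpha_k)\,e^{2\pi\mathrm i\phi_l(k)}+O(\epsilon),$$

where

$$G_l(\alpha)=\sigma^2(\alpha,\vec\alpha\cdot x)\,\Psi_l(\vec\alpha\cdot z)\,\vec\alpha\vec\alpha^{\,T},\qquad \phi_l(k)=\frac l\epsilon\big(|x|\cos(k\kappa\epsilon-\theta)-\bar p\big).$$

For bounded $z$, the $C^1$ norm of $G_l$ is $O(\langle l\rangle^{-7/2})$. The term $l=0$ is a Riemann sum, and equals $\hat C(x,z)+O(\epsilon)$.

Let $l\ne0$. The views with $|\cos(\alpha_k-\theta)|<\eta$ contribute $O(\eta\langle l\rangle^{-7/2})$. The other views form at most three intervals. On each of them,

$$|\phi_l'|\le c|l|,\qquad |\phi_l''|\ge\kappa^2\epsilon|x|\eta=(\kappa\epsilon/\eta)^2 .$$

Van der Corput's inequality [18, Chapter V, §4] states that if $\phi\in C^2[a,a']$ and $|\phi''|\ge\mu>0$, then

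$$\Big|\sum_{a<k\le a'}e^{2\pi\mathrm i\phi(k)}\Big|\le c\,\big(|\phi'(a')-\phi'(a)|+2\big)\big(\mu^{-1/2}+1\big).$$

So all partial sums of $e^{2\pi\mathrm i\phi_l(k)}$ over these intervals are $O(|l|\eta/\epsilon)$. After summation by parts, the $l$-th term of $\Gamma$ is $O(\eta\langle l\rangle^{-5/2})$. Summing over $l$ proves (4). ∎
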